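# How Much Must a Polar Code Know About Its Channel? The Exponent $2q-1$ for Every Polarizing Kernel over $\mathbb F_q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows that form a polar code depend on the channel. We ask how many bits about the channel, beyond its capacity, are needed to select them. Fix a finite field $\mathbb F_q$, a polarizing $\ell\times\ell$ kernel over it, and a capacity $C\in(0,1)$. Decoding is by successive cancellation, the receiver knows the channel, and the block-length tends to infinity. We show that, in the worst case over symmetric channels of capacity $C$, $\Theta(\log^{2q-1}(1/\epsilon))$ bits are necessary and sufficient for reliable transmission at rate $C-\epsilon$.

At any fixed rate $R\in(0,C)$, the same order of bits is necessary and sufficient to come within $\epsilon$ of the second-order coefficient $Q^{-1}(R/C)$ of Hassani, Mori, Tanaka and Urbanke. In both results the kernel affects only the implied constants.

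## I. Introduction

### A. Polar Codes

Polar codes were introduced by Arıkan [1], and extended to general binary kernels in [2] and to finite fields in [3]. Let $G$ be an invertible $\ell\times\ell$ matrix over $\mathbb F=\mathbb F_q$, with rows $g_0,\dots,g_{\ell-1}$. A code of length $\ell^n$ is obtained by selecting rows of $G^{\otimes n}$. We index the rows by words in $\{0,\dots,\ell-1\}^n$, with the usual digit reversal. The symbols on unselected rows are uniformly random and known to the receiver, which uses successive cancellation (SC) decoding.

### B. Channel Polarization

Channels have input alphabet $\mathbb F$ and arbitrary outputs. Sums over outputs stand for integrals where necessary. A channel is *symmetric* if every translation of the input amounts to a relabelling of the outputs. It is *homogeneous* if this is also true of multiplication by every nonzero scalar. For $q=2$ the two notions agree.

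Let $I(W)\in[0,1]$ be the capacity in base $q$, let $H(W)=1-I(W)$, and let $P_e(W)$ be the symbol error probability. Put
$$Z(W)=\max_{x\ne x'}\sum_y\sqrt{W(y|x)W(y|x')}.$$
We use the standard inequalities
$$P_e\le qZ,\qquad Z^2\le 2qP_e,\qquad P_e\le H\ln q,\qquad H=O(Z).\tag{1}$$

Send $U_0^{\ell-1}G$, with $U_0^{\ell-1}$ uniform, through $\ell$ copies of $W$. The channel from $U_i$ to $(Y_0^{\ell-1},U_0^{i-1})$ is denoted by $W^i$. Iterating from left to right defines $W^s$ for every word $s$. These operations preserve symmetry, homogeneity and degradation. For a set $\mathcal A$ of selected rows,
$$\max_{s\in\mathcal A}P_e(W^s)\le P_e^{\rm SC}(\mathcal A,W)\le\sum_{s\in\mathcal A}P_e(W^s).\tag{2}$$

Let $W_n=W^s$ for a uniformly random word $s$ of length $n$. Then $I(W_n)$ is a martingale. We assume throughout that $G$ is *polarizing*, meaning that the limit of this martingale is $\{0,1\}$-valued for every symmetric $W$. Such kernels are characterized in [2], [3].

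Let $D_i$ be the Hamming distance from $g_i$ to the span of the later rows. Let $E(G)$ and $V(G)$ be the mean and variance of $\log_\ell D_i$ for uniform $i$. Let $Q$ be the standard Gaussian tail function, and set
$$e_n(t)=nE(G)+t\sqrt{nV(G)}.$$

**Theorem 1 ([4]).** *If $W$ is homogeneous and $0<I(W)<1$, then for every real $t$ and every $f(n)=o(\sqrt n)$,*
$$\lim_{n\to\infty}\mathbb P\Big(Z(W_n)\le 2^{-\ell^{\,e_n(t)+f(n)}}\Big)=I(W)Q(t).$$

The statement in [4] is for $q=2$. Its proof covers any almost surely convergent process in $(0,1)$ satisfying $X_n^{S_n}\le X_{n+1}\le cX_n^{S_n}$, with i.i.d. exponents $S_n\ge1$ independent of the past. For a homogeneous channel all input pairs have the same Bhattacharyya coefficient. Concavity of that coefficient and subadditivity of the square root then give
$$Z(W)^{D_i}\le Z(W^i)\le q^{\ell}Z(W)^{D_i}.$$
Also $Z(W^i)<1$, because every Fourier coefficient of the posterior of $W$ is nonzero with positive probability. So the proof applies to every $q$.

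### C. Problem Formulation and Relevant Work

Theorem 1 depends on the channel only through its capacity. Moreover, [4, Section IV] attains it with a selection rule in which only a short prefix of each index is chosen according to the channel. This suggests measuring the dependence on the channel in bits: once the capacity is known, how much more must be said?

**Definition 2.** A *design of rate $R$* is a sequence of sets $\mathcal A_n\subseteq\{0,\dots,\ell-1\}^n$ with $|\mathcal A_n|=\lfloor R\ell^n\rfloor$. Fix $C\in(0,1)$.

1. $\mathsf B(\epsilon)$ is the logarithm of the least number of designs of rate $C-\epsilon$ such that, for every symmetric $W$ of capacity $C$, one of them has $P_e^{\rm SC}(\mathcal A_n,W)\to0$.
2. For $0<R<C$, $\mathsf B_R(\epsilon)$ is the logarithm of the least number of designs of rate $R$ such that, for every such $W$, one of them satisfies
$$P_e^{\rm SC}(\mathcal A_n,W)\le 2^{-\ell^{\,e_n(Q^{-1}(R/C)-\epsilon)}}\quad\text{for all large }n.$$

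These are the numbers of bits that a receiver must feed back in order to name a suitable code.

For Arıkan's kernel, one design cannot reach capacity on all channels of capacity $C$ [5]. Changing the construction restores universality [6], [7], but here only the choice of rows may change.

The closest published upper bounds use degradation. For $q=2$, Hassani and Urbanke [6, Lemma 6] give a finite family of degraded approximations, and Wang and Guruswami [8] group the channels into $2^{O(1/\epsilon)}$ classes. Degrading a $q$-ary channel with loss $\epsilon$ takes order $\epsilon^{-(q-1)/2}$ output letters in the worst case [9]. All these descriptions have length a power of $1/\epsilon$.

We use moments instead. Moment-preserving reduction has been used numerically for polar codes in [10]. The closest analytic result is that of Gao, Li and Wellner [11], who found metric entropy of order $\log^3(1/\epsilon)$ for Laplace transforms of probability measures. Our main task is the lower bound. We must show that short words in an arbitrary kernel can detect as much about a channel as the moments record.

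Section II states the results and Section III proves them. Section IV describes the resulting selection rule. Logarithms written $\log$ are in base 2. Implied constants may depend on $q$, $G$, $C$ and $R$.

## II. Main Results

**Theorem 3.** *For every prime power $q$, every polarizing kernel over $\mathbb F_q$, and every $C\in(0,1)$,*
$$\mathsf B(\epsilon)=\Theta\big(\log^{2q-1}(1/\epsilon)\big)\qquad(\epsilon\to0).$$

*Discussion:* A larger kernel can improve the exponent $E(G)$, but no fixed kernel changes the order of the channel knowledge required. The alphabet does change it: each additional input symbol raises the power of the logarithm by two.

**Theorem 4.** *Under the same assumptions, for every fixed $R\in(0,C)$,*
$$\mathsf B_R(\epsilon)=\Theta\big(\log^{2q-1}(1/\epsilon)\big)\qquad(\epsilon\to0).$$

*Discussion:* By (1), (2) and Theorem 1, $Q^{-1}(R/C)$ is the best possible coefficient on every homogeneous channel of capacity $C$. Although these channels share the optimum, no finite collection of designs attains it on all of them.

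Both theorems follow from the next one.

**Theorem 5.** *There is a constant $A^*$ such that the following hold for all large integers $L$.*

1. *The symmetric channels can be divided into $2^{O(L^{2q-1})}$ classes so that any $W,\tilde W$ in one class satisfy $|I(W^s)-I(\tilde W^s)|\le\ell^{|s|}2^{-L/2}$ for every word $s$.*
2. *There are $2^{\Omega(L^{2q-1})}$ homogeneous channels with finite output alphabets and capacity exactly $C$, any two of which satisfy $|I(W^s)-I(\tilde W^s)|>2^{-A^*L}$ for some word with $|s|\le A^*L$.*

*Discussion:* An output is described by $q-1$ likelihood ratios. Each ratio has about $L$ relevant scales, and each scale can be resolved into about $L$ positions. This gives $L^{2q-2}$ parameters, each worth about $L$ bits.

## III. Proof of the Main Results

### A. Preliminaries

We first show that every kernel contains a pure check step and a pure repetition step.

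**Lemma 6.** *There are digits, denoted $-$ and $+$, and integers $w_-,w_+\ge2$ with the following property for all symmetric $W$.*

- *$W^-$ is equivalent to the channel from $\sum_{j\le w_-}c_jX_j$ to the outputs of $W$ on independent uniform $X_1,\dots,X_{w_-}$.*
- *$W^+$ is equivalent to sending $c'_1U,\dots,c'_{w_+}U$ through $W$.*

*The multipliers are nonzero. For homogeneous $W$ they may all be replaced by $1$.*

*Proof.* Let $\mathcal C_i=\langle g_i,\dots,g_{\ell-1}\rangle$. By symmetry, $W^i$ is equivalent to observing a uniform word of $\mathcal C_i$, the input being its class modulo $\mathcal C_{i+1}$. Both $\mathcal C_0$ and $\mathcal C_\ell=\{0\}$ are coordinate subspaces. If all $\mathcal C_i$ were, every $W^i$ would be equivalent to $W$, and $G$ would not polarize.

Take the first $i$ for which $\mathcal C_{i+1}$ is not a coordinate subspace. Then $\mathcal C_{i+1}$ is cut out of the coordinate subspace $\mathcal C_i$ by a linear form with at least two nonzero coefficients. This is the digit $-$.

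Take the last $i$ for which $\mathcal C_i$ is not a coordinate subspace. Then $\mathcal C_{i+1}=\mathbb F^S$ for some $S$. The coordinates in $S$ carry no information, and $g_i$ has at least two nonzero entries outside $S$. This is the digit $+$. ∎

The next identity is the usual one behind EXIT-type arguments; compare [12]. Write $\varphi(z)=z\ln z$.

**Lemma 7.** *Write a channel as $W(y|x)=\mu_y\lambda_y(x)$ with $\mu_y\ge0$, and put $\Phi_W(\pi)=\sum_y\mu_y\varphi(\langle\pi,\lambda_y\rangle)$. Let $Y$ be its output on $X$, conditionally independent of $(U,Y')$ given $X$. Then, in nats,*
$$I(U;Y\mid Y')=\mathbb E[\Phi_W(\pi')-\Phi_W(\pi)],$$
*where $\pi$ is the posterior of $X$ given $Y'$, and $\pi'$ is its posterior given $(Y',U)$.*

*Proof.* With respect to the measure $\mu$, the two conditional densities of $Y$ are $\langle\pi,\lambda_y\rangle$ and $\langle\pi',\lambda_y\rangle$. Subtract the corresponding conditional entropies. ∎

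### B. Proof of Theorem 5, Part 1

Normalize so that $\max_x\lambda_y(x)=1$. Then $\sum_y\mu_y\le q$. Raise all entries smaller than $2^{-L}$ to $2^{-L}$. This changes $\Phi_W$ by $O(L2^{-L})$.

Assign each $y$ to one of $qL^{q-1}$ boxes. A box specifies a coordinate equal to $1$, and an interval $[2^{-j},2^{1-j}]$ with $1\le j\le L$ for each other coordinate. In a box write $\lambda_y(x)=z_x(1+t_y(x))$, where $z$ is the centre. Then $|t_y(x)|\le1/3$, and $t_y$ vanishes at the specified coordinate.

We have $\langle\pi,\lambda_y\rangle=\bar z(1+u)$, where $\bar z=\langle\pi,z\rangle\le1$. Here $u$ is a convex combination of the $t_y(x)$, with coefficients depending only on $\pi$ and the box. Now
$$\varphi(\bar z(1+u))=\varphi(\bar z)(1+u)+\bar z\Big(u+\sum_{k\ge2}\frac{(-u)^k}{k(k-1)}\Big).$$
Truncation at degree $L$ has error $O(3^{-L})$. It leaves a polynomial in $q-1$ variables whose coefficients have absolute sum $O(1)$.

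Record, to precision $2^{-L}$, the moments
$$\sum_{y\in\text{box}}\mu_y\,t_y^{\alpha},\qquad|\alpha|\le L,\tag{3}$$
for every box. There are $O(L^{2q-2})$ of them and each lies in $[-q,q]$, so the record has $O(L^{2q-1})$ bits.

Two channels with the same record have $\|\Phi_W-\Phi_{\tilde W}\|_\infty=O(L^q2^{-L})$. Replace the $\ell^{|s|}$ copies of $W$ in $W^s$ by $\tilde W$ one at a time, and apply Lemma 7 at each step. ∎

### C. Proof of Theorem 5, Part 2

We first describe the idea. The base channel usually either erases its input or passes it with very little noise. A word can steer the size of this noise accurately through $q-1$ prescribed values in turn. Rare *markers*, which narrow the input down to two symbols, store these values in different coordinates of a posterior. A still rarer *probe* responds to one small cell of such posteriors. There are order $L^{2q-2}$ cells, and each has a word that mainly reads its own cell.

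#### 1) Steering

All channels in this subsection are homogeneous. A word in $-$ and $+$ defines a tree whose first letter acts at the leaves. The root carries a uniform symbol $U$. The children of a $+$ node copy its symbol. The children of a $-$ node are uniform subject to summing to its symbol. By Lemma 6, $W^s$ is the channel from $U$ to the leaves observed through $W$.

We merge runs of letters into single nodes. A *stage* $(m,k)$ is a $+$ node with $m$ children followed by a $-$ node with $k$ children, where $m$ is a power of $w_+$ and $k$ is a power of $w_-$.

Declare each leaf *open* independently with probability $a_0$. A $-$ node is open if all its children are, and a $+$ node is open if at least one is. Other nodes are *closed*. For an open node, let $\Pi$ count the open leaves whose closing would close it.

The *side nodes* of a leaf are the siblings of the nodes on its path to the root. Suppose all its side nodes under $-$ nodes are open. Then we call the leaf:

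- *critical*, if no side node under a $+$ node is open;
- *of partner count $n$*, if exactly one such side node is open and it has $\Pi=n$.

For a word $s$, let $N_s$ be the number of leaves, $a_s$ the probability that the root is open, and $P_s$ the probability that a given leaf is critical. For $n\ge1$, partner count $n$ has probability $P_s\omega_s(n)$, where
$$\omega_s(n)=\sum_{\text{stages}}\frac{(m-1)a}{1-a}\,\mathbb P(\Pi=n\mid\text{open}).\tag{4}$$
In each term, $a$ is the probability that a node entering the stage is open, and $\Pi$ refers to such a node. We call $(m-1)a/(1-a)$ the *weight* of the stage.

**Lemma 8.** *For each $\zeta\in(0,1)$ there is a constant $A$ with the following property. For all large $L$, all $a_0\in[C/2,(1+C)/2]$, and all targets $x_i\in[2iL,(2i+1)L]$, $1\le i<q$, some word $s$ satisfies:*

(a) *$N_s\le2^{AL}$, $a_s\ge1/A$, and $N_sP_s\ge1$.*

(b) *Given that the root is open, it has $\Pi\ge e^{2qL}$ with probability at least $1/2$.*

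(c) *$\omega_s$ has total mass at most $2qw_+L$. It gives mass at least $L/3$ to each set $\{n:|\ln n-x_i|\le1/(20L)\}$, and at most $\zeta L$ to the complement of their union.*

*Proof.* Given that a node is open, let $M$ be the mean of $\Pi$ and $vM^2$ its variance. Put
$$p=\frac{ma(1-a)^{m-1}}{1-(1-a)^m},\qquad\text{so that}\qquad\frac1p=\frac1m\sum_{j<m}(1-a)^{-j}.$$
A stage replaces $\Pi$ by a sum of $k$ independent copies, each retained with probability $p$. Thus
$$a\mapsto(1-(1-a)^m)^k,\qquad M\mapsto kpM,\qquad v\mapsto\frac{(1+v)/p-1}{k}.$$
Let $\gamma_0=\zeta/(100qw_+)$. We use two kinds of stage.

A *light stage* has a parameter $\gamma\le\gamma_0$ and is allowed when $a\le\gamma/w_+$. Take $m$ maximal with $ma\le\gamma$, and $k=w_-$. The formula for $1/p$ gives $e^{ma/4}\le1/p\le e^{2ma}$. Hence
$$\frac{\gamma}{4w_+}\le-\ln p\le2\gamma,\qquad v_{\rm new}\le\tfrac23v+2\gamma,\qquad\Big(\frac\gamma{2w_+}\Big)^{w_-}\le a_{\rm new}\le\gamma^2.$$
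The weight is at most $2\gamma$, and $M$ grows by a factor in $[3/2,w_-]$. Any parameter in $[\gamma/2,\gamma_0]$ is allowed next.

A *heavy stage* starts from $a\le\gamma_0$. Take $m$ minimal with $ma\ge L$, and then $k$ minimal with $a_{\rm new}\le\gamma_0^2$. The weight lies in $[L/2,2w_+L]$. We have $(1-a)^m=e^{-\Theta(L)}$ and $1\le k(1-a)^m=O(1)$. It follows that
$$L\le kp=O(L),\qquad v_{\rm new}\le(1+v)/L,\qquad a_{\rm new}\ge\gamma_0^{2w_-}.$$
Both kinds of stage preserve $v\le1$.

Begin with a bounded run of $-$ that makes $a\le\gamma_0^2$. Let $S=\lfloor\sqrt L\rfloor$. For $i=1,\dots,q-1$, do the following.

1. Apply light stages with parameter $\gamma_0$ until $r=\ln M+S\ln w_--x_i$ is at least $1$. The targets are at least $L$ apart, so $r$ starts below $1$ and ends in $[1,1+\ln w_-]$.
2. Apply $S$ light stages with $\gamma=\min(\gamma_0,r/4)$, replacing $r$ by $r+\ln p$ after each.
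3. Apply a heavy stage.

In step 2, $r$ is multiplied each time by a factor between $1/2$ and $1-\Omega(1)$. So all these stages are allowed. At the end of that step, $\ln M-x_i=r$, and both $r$ and $v$ are $e^{-\Omega(\sqrt L)}$. By Chebyshev's inequality, the heavy stage contributes all but a fraction $o(1)$ of its weight to the $i$th set in (c).

Finish with light stages of parameter $\gamma_0$ until $\ln M\ge2qL+1$. Then $v\le6\gamma_0$, and Chebyshev's inequality gives (b).

Since $M$ never decreases, there are at most $5qL$ light stages. Their total weight is at most $10q\gamma_0L$. With (4), this proves (c).

The logarithm of $mk$ is $O(1)$ for each stage in step 1 and in the final run, $O(j)$ for the $j$th stage in step 2, and $O(L)$ for a heavy stage. Hence $\log N_s=O(L)$. The final $a_s$ is bounded below. Finally, $\Pi$ at the root counts the open critical leaves, so $N_sa_0P_s=a_sM\ge1$. ∎

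#### 2) Test functions

Let $T_d$ be the Chebyshev polynomial of degree $d$. With $z=2^{1-r}-1$, define the Fejér-type function
$$f(r)=(1-z^2)^L\left(\frac{T_{2L+1}(z)}{(2L+1)z}\right)^2=\sum_{k=1}^{6L}f_k2^{-kr},\qquad r\ge0.$$
Here $\sum_kf_k=0$ and $\sum_k|f_k|=2^{O(L)}$.

Put $\chi(t)=1/(1+L^2t^2)$. We have $|T_{2L+1}(z)|=|\sin((2L+1)\arcsin z)|$ and $1-z^2\le4\min(r,1/r)$. These give $0\le f\le1$ and
$$\begin{aligned}
&f(e^t)\ge1/3\quad\text{for }|t|\le1/(10L),\\
&f(e^t)\le e^{-L|t|/4}\quad\text{for }|t|\ge2,\\
&e^{|t|}f(e^t)=O(\chi(t))\quad\text{for all }t.
\end{aligned}\tag{5}$$

For a constant $\Delta\ge1$, let $\mathcal J=\{1,\dots,\lfloor L^2/\Delta\rfloor\}^{q-1}$ and $x_{i,j}=2iL+\Delta j/L$. For $\mathbf j\in\mathcal J$ and $n\in[0,\infty)^{q-1}$, define
$$\Psi_{\mathbf j}(n)=\int_0^\infty f(r)\prod_{i=1}^{q-1}f\big(rn_ie^{-x_{i,j_i}}\big)\frac{dr}{r^2}.$$
This function is nonnegative, $O(1)$, and $2^{O(L)}$-Lipschitz. By (5),
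$$\Psi_{\mathbf j}(n)\le e^{-\Omega(L^2)}\quad\text{unless }e^L\le n_i\le e^{2qL-L/2}\text{ for all }i.\tag{6}$$

**Lemma 9.** *The constants $\Delta$ and $\zeta$ can be chosen so that the following holds. Let $\mathbf j^*\in\mathcal J$, let $s$ be the word of Lemma 8 for the targets $x_{i,j_i^*}$, and put $J_{\mathbf j}=\int\Psi_{\mathbf j}\,d\omega_s^{\otimes(q-1)}$. Then*
$$J_{\mathbf j^*}=\Omega(L^{q-2}),\qquad\sum_{\mathbf j\ne\mathbf j^*}J_{\mathbf j}\le\tfrac12J_{\mathbf j^*}.$$

*Proof.* The constants in this proof do not depend on $\Delta$ or $\zeta$. For the first claim, restrict the integral to $|\ln r|\le1/(20L)$, and use (5) and Lemma 8(c).

For the second, note that $\sum_j\chi(t-x_{i,j})=O(1)$ and $\chi*\chi=O(\chi/L)$. Choose a coordinate $i$ in which $\mathbf j$ differs from $\mathbf j^*$. Summing and integrating over each other coordinate contributes $O(L)$. Therefore
$$\sum_{\mathbf j\ne\mathbf j^*}J_{\mathbf j}\le O(L^{q-3})\sum_i\int\sum_{j\ne j_i^*}\chi(\ln n-x_{i,j})\,d\omega_s(n).$$
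The inner sum is $O(\Delta^{-2})$ on the sets in Lemma 8(c), and $O(1)$ elsewhere. The total is $O(L^{q-2}(\Delta^{-2}+\zeta))$. Take $\Delta$ large and $\zeta$ small. ∎

This fixes $\Delta$, $\zeta$ and $A$.

#### 3) The channels

We use parameters $\tau\gg\beta\gg\sigma\gg\eta$. Each has the form $2^{-\text{const}\cdot L}$. The constants are chosen in this order, each sufficiently large in terms of the earlier ones, and they do not depend on $a_0$ or $s$. Put
$$\tau_i=\tau^{(2q)^i}\quad(1\le i<q),\qquad\kappa=\beta^{q-1}\prod_i\tau_i.$$

The *base channel* $W_{\rm b}$ chooses one of the following modes and reveals its choice.

- With probability $\beta$ for each $i$, it is a *marker of type $i$*. It outputs two distinct symbols, called heavy and light. The likelihood is proportional to $1$ at the heavy symbol, $\tau_i$ at the light symbol, and $0$ elsewhere.
- Otherwise, with conditional probability $a_0$, it is *open*. It outputs one symbol, with likelihood proportional to $1$ there and $\sigma$ elsewhere.
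- In the remaining case it is *closed* and erases the input.

The *probe* has outputs $y=(\mathbf j,\theta,k_0,\dots,k_{q-1})$. Here $\mathbf j\in\mathcal J$, $1\le k_i\le6L$, and $\theta:\{0,\dots,q-1\}\to\mathbb F$ is a bijection. Define
$$\nu_y=\prod_{i=0}^{q-1}f_{k_i},\qquad\lambda_y(\theta(0))=k_0\ln2,\qquad\lambda_y(\theta(i))=\frac{k_i\tau_ie^{-x_{i,j_i}}\ln2}{\sigma}\quad(i\ge1).$$
For fixed $\mathbf j$ and $\theta$, both $\sum\nu_y$ and $\sum\nu_y\lambda_y$ vanish, since $\sum_kf_k=0$ and $q\ge2$. By symmetry, $\Lambda=\sum_y|\nu_y|\lambda_y(x)$ does not depend on $x$. Also $\Lambda\le2^{O(L)}$.

Thus, for every $\xi\in[-1,1]^{\mathcal J}$,
$$P_\xi(y|x)=(|\nu_y|+\xi_{\mathbf j}\nu_y)\lambda_y(x)/\Lambda$$
is a homogeneous channel. Let $W_\xi$ use $P_\xi$ with probability $\eta$ and $W_{\rm b}$ otherwise, revealing which.

If $\sum\nu_y=\sum\nu_yz_y=0$ and all $z_y>0$, then
$$\sum\nu_y\varphi(z_y)=\int_0^\infty\sum\nu_ye^{-rz_y}\,\frac{dr}{r^2}.$$
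Applying this to the outputs with label $\mathbf j$ gives
$$\Phi_{\mathbf j}(\pi):=\sum_{y\text{ with label }\mathbf j}\nu_y\varphi(\langle\pi,\lambda_y\rangle)=\sum_\theta\pi(\theta(0))\Psi_{\mathbf j}(n^\theta),\qquad n_i^\theta=\frac{\tau_i\,\pi(\theta(i))}{\sigma\,\pi(\theta(0))}.\tag{7}$$
Terms with $\pi(\theta(0))=0$ are zero. In particular, $\Phi_{\mathbf j}=O(1)$. We say that $\pi$ *resonates at $\theta$* if $n^\theta$ lies in the range in (6).

#### 4) Reading the probe

Let $s$ come from Lemma 8. For a power $K$ of $w_-$, join $K$ copies of its tree, called *blocks*, under a $-$ node. The resulting tree has $N=KN_s$ leaves.

Fix a leaf $e$ in block 1 and observe all other leaves through $W_{\rm b}$. Let $\pi$ be the posterior of $X_e$ given these observations, and let $\pi'$ be its posterior when $U$ is also given. Put
$$g_{\mathbf j}(K)=\mathbb E[\Phi_{\mathbf j}(\pi')-\Phi_{\mathbf j}(\pi)].$$

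**Lemma 10.** *There are powers $K_1,\dots,K_q=O(L)$ of $w_-$, coefficients $|\alpha_r|\le2^{O(L)}$, and $\Gamma\ge\kappa2^{-(A+1)L}$, all independent of $\mathbf j$, such that*
$$\sum_{r=1}^q\alpha_rg_{\mathbf j}(K_r)=\Gamma\int\Psi_{\mathbf j}\,d\omega_s^{\otimes(q-1)}+O\big(\kappa2^{-(A+3)L}\big).$$

*Proof.* Take $q$ consecutive powers of $w_-$, starting at the first that exceeds $A'L$. Here $A'$ is large in terms of $A$, and is fixed before $\tau$. For these values of $K$ and large $L$, we have $N\le2^{(A+1)L}$.

Call a quantity *negligible* if it is $O(\kappa2^{-(A+4)L})$. By (6), nonresonant terms of (7) are negligible. By symmetry we may assume that all transmitted symbols are zero.

*Step 1: expansion over blocks.* Call a block *marked* if it contains a marker. If one of blocks $2,\dots,K$ is unmarked and closed, its root symbol has a uniform posterior, and then $\pi'=\pi$. Let $b\ge1/(2A)$ be the probability that a block is unmarked and open. Then
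$$g_{\mathbf j}(K)=\sum_m\binom{K-1}{m}b^{K-1-m}G_m(K).\tag{8}$$
Here $G_m(K)$ is the expectation of $\Phi_{\mathbf j}(\pi')-\Phi_{\mathbf j}(\pi)$ times the indicator that blocks $2,\dots,m+1$ are marked. It is conditional on blocks $m+2,\dots,K$ being unmarked and open.

The probability of at least $q$ markers is at most $(qN\beta)^q$. The probability of a wrong output at some open leaf is at most $qN\sigma$. By the choice of $\beta$ and $\sigma$, both are negligible even after multiplication by $b^{-K}=2^{O(L)}$. We discard these events, so that $m\le q-1$.

*Step 2: what resonance requires.* Take the linear code of tree configurations with $U=0$, and project it onto $e$ and the unerased leaves. The likelihood of a projected word $z$, relative to the zero word, is $\sigma^{|z|}$ times a product of marker ratios. Here $|z|$ counts the open leaves carrying a nonzero symbol. Call a nonzero product of marker ratios a *monomial*. Then
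$$\pi'(x)\propto S_0(x)+\sigma S_1(x)+O(\sigma^{3/2}),\tag{9}$$
where $S_d(x)$ sums the monomials of the words with $z_e=x$ and $|z|=d$. It has at most $2^{q-1}(qN)^d$ terms, each a bounded integer power of $\tau$. This bound on the number of terms justifies the remainder in (9). Also $S_0(0)\ge1$.

Suppose $\pi'$ resonates at $\theta$. Every coordinate other than $\theta(0)$ is then at most $\sigma^{3/4}$ times that coordinate. Hence $\theta(0)=0$ and $S_0(x)=0$ for $x\ne0$.

Since $1/\tau\gg Ne^{2qL}$, the largest monomial of $S_1(\theta(i))$ must be exactly $\tau_i^{-1}$ times the largest monomial of $S_0(0)$. A ratio of two monomials has the form $\prod_k\tau_k^{d_k}$, with $|d_k|$ at most the number of markers of type $k$. By the definition of the $\tau_k$, the ratio determines all the $d_k$.

So every type is present, and hence present exactly once. Moreover, the word giving the largest monomial of $S_0(0)$ has the light symbol at every marker. Its monomial is therefore also the smallest possible one. It follows that the zero word has the light symbol at every marker, and that $S_0=\delta_0$, the indicator of $0$.

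Let $\mathcal E$ be the event that there is exactly one marker of each type, each with light symbol $0$. We have shown that resonance requires $\mathcal E$ and $S_0=\delta_0$. Note that $\mathbb P(\mathcal E)\le N^{q-1}\kappa$. When $S_0=\delta_0$ and $\theta(0)=0$,
$$n_i^\theta=\tau_iS_1(\theta(i))+O(\sigma^{1/2}),\qquad\pi'(0)=1-O(\sigma^{1/2}).\tag{10}$$
The same argument applies to $\pi$, without the constraint $U=0$.

*Step 3: $G_m(K)$ is almost independent of $K$.* The posterior $\pi$ depends only on block 1, so its contribution does not depend on $K$.

For $\pi'$, let $\Pi^*$ be the sum of $\Pi$ over blocks $m+2,\dots,K$. A word with $|z|\le1$ gives one of these blocks a nonzero root symbol exactly when its nonzero open leaf is one of these $\Pi^*$ leaves. For each such leaf, every nonzero root symbol arises from exactly one projected word of that block. The other words with a nonzero open leaf in these blocks contribute a multiple of $S_0(x)$ to $S_1(x)$.

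Thus $S_0$ does not depend on these blocks. When $S_0=\delta_0$ and $x\ne0$,
$$S_1(x)=S'(x)+\Pi^*S''(x),$$
where $S'$ and $S''$ are sums of monomials determined by blocks $1,\dots,m+1$. The sum $S''$ has $O(1)$ terms.

By Lemma 8(b), $\Pi^*\ge e^{2qL}$ except with probability $2^{-(K-q)}$, independently of blocks $1,\dots,m+1$. Assume this inequality and fix $\theta$ with $\theta(0)=0$. There are two cases.

- Some $S''(\theta(i))$ contains a monomial at least $\tau_i^{-1}$. Then $n_i^\theta\ge e^{2qL}-1$, and there is no resonance at $\theta$.
- Otherwise $n_i^\theta=\tau_iS'(\theta(i))+O(N\tau)$ for every $i$.

Neither the case that applies nor the main term depends on $\Pi^*$. Since $\Psi_{\mathbf j}$ is Lipschitz, there is a number $G_m^*$ independent of $K$ such that
$$G_m(K)=G_m^*+O\Big(N^{q-1}\kappa\big(2^{-K}+2^{O(L)}N\tau\big)\Big)+\text{negligible}.$$
The middle term is negligible by the choice of $A'$ and $\tau$.

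By (8), $b^{1-K}g_{\mathbf j}(K)$ is a polynomial in $K$ of degree at most $q-1$, up to a negligible error times $L^{O(1)}$. Its coefficient of $K^{q-1}$ is $b^{1-q}G_{q-1}^*/(q-1)!$. A divided difference at $K_1,\dots,K_q$ therefore expresses $G_{q-1}^*$ as $\sum_r\alpha_rg_{\mathbf j}(K_r)$, within the stated error.

*Step 4: evaluation of $G_{q-1}^*$.* On $\mathcal E$, each of blocks $2,\dots,q$ has one marker and block 1 has none. So $\pi$ does not resonate.

We compute $\pi'$ to first order in $\sigma$ by passing likelihood messages, normalized to equal $1$ at $0$. Messages are convolved at $-$ nodes and multiplied at $+$ nodes. Let $\mathbf 1'$ be the indicator of the nonzero symbols. An unmarked closed node sends a constant message. An unmarked open node sends $\delta_0+\sigma\Pi\mathbf 1'$. The marker of type $i$ sends $\delta_0+\tau_i^{-1}\delta_{h_i}$, where the $h_i$ are independent uniform nonzero symbols.

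Follow this marker's path upward. Its block sends:

- $\delta_0+\tau_i^{-1}\delta_{h_i}$ at order zero, if the marker is critical;
- $\delta_0+\sigma\big(n_i\tau_i^{-1}\delta_{h_i}+O(N)\mathbf 1'\big)$, if it has partner count $n_i\ge1$;
- a constant message, or $\delta_0+\sigma O(N)\mathbf 1'$, in all other cases.

Let $\psi$ be the convolution of the messages of blocks $2,\dots,K$, reflected by $x\mapsto-x$. We obtain $\pi'$ by passing $\psi$ down to $e$.

If a side node of $e$ under a $-$ node of block 1 is closed, then $\pi'=\pi$. If at least two side nodes under $+$ nodes are open, or if $e$ has partner count $0$, then $\pi'\propto\delta_0+\sigma O(N)\mathbf 1'$. None of these cases resonates. Two cases remain.

Suppose $e$ is critical. Then $\pi'\propto\psi*(\delta_0+\sigma O(N)\mathbf 1')$. Resonance requires every marker to have a partner count $n_i\ge1$, and the $h_i$ to be distinct. In that event only $\theta(i)=-h_i$ can resonate, and by (10),
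$$\Phi_{\mathbf j}(\pi')=\Psi_{\mathbf j}(n_1,\dots,n_{q-1})+O(2^{O(L)}N\tau).$$

Suppose $e$ has partner count $n\ge1$. The coefficient of $\sigma$ in $\pi'(x)/\pi'(0)$ is then $n\psi_0(x)/\psi_0(0)+O(N)$, where $\psi_0$ is the order-zero part of $\psi$. Either $\psi_0$ is constant, which gives no resonance, or it is the convolution of $\delta_0+\tau_i^{-1}\delta_{-h_i}$ over the critical markers.

As in Step 2, resonance requires all markers to be critical and $\psi_0(0)=1$. The monomial $\prod_i\tau_i^{-1}$ then occurs at some $x\ne0$. For $q\ge3$ it exceeds every $\tau_i^{-1}$, so resonance is impossible. For $q=2$ this case contributes the same main term as the preceding one, with the roles of $e$ and the marker exchanged.

Now sum over the assignment of types to blocks, the positions of the markers, and the $h_i$. Up to a negligible error,
$$G_{q-1}^*=\Gamma\int\Psi_{\mathbf j}\,d\omega_s^{\otimes(q-1)},$$
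where
$$\Gamma=(1+\mathbb 1_{q=2})\frac{((q-1)!)^2}{(q-1)^{q-1}}\,N_s^{q-1}P_s^{\,q}\,\big(1-(q-1)\beta\big)^{q(N_s-1)}\prod_i\frac{\beta\tau_i}{1+\tau_i}.$$
By Lemma 8(a), $\Gamma=\Omega(\kappa/N_s)$. ∎

#### 5) The packing

By Lemma 7, $I(P_\xi)$ is affine in $\xi$. It therefore equals $I(P_0)$ on a subspace of codimension at most one. By volume comparison, the intersection of this subspace with $[-1,1]^{\mathcal J}$ contains at least
$$2^{L(|\mathcal J|-1)}=2^{\Omega(L^{2q-1})}$$
points at pairwise $\ell_\infty$ distance at least $2^{-L}$.

The corresponding channels $W_\xi$ have a common capacity. It is continuous in $a_0$ and equals $a_0+o(1)$. Choose $a_0\in[C/2,(1+C)/2]$ to make it exactly $C$.

Take two of these points, $\xi$ and $\xi'$, and let $\mathbf j^*$ maximize $|\xi_{\mathbf j}-\xi'_{\mathbf j}|$. Let $s$ be the word of Lemma 9 for $\mathbf j^*$. Let $s_r$ be $s$ followed by the run of $-$ that joins $K_r$ blocks. Then $|s_r|=O(L)$.

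Condition on the number of leaves that use the probe. All leaves are equivalent under the symmetries of the tree, so Lemma 7 gives
$$\big(I(W_\xi^{s_r})-I(W_{\xi'}^{s_r})\big)\ln q=\frac{N\eta(1-\eta)^{N-1}}{\Lambda}\sum_{\mathbf j}(\xi_{\mathbf j}-\xi'_{\mathbf j})g_{\mathbf j}(K_r)+O(N^2\eta^2).$$
Suppose all $q$ capacity differences were at most $\eta^2$ in absolute value. Lemma 10 would then give
$$\Gamma\Big|\sum_{\mathbf j}(\xi_{\mathbf j}-\xi'_{\mathbf j})J_{\mathbf j}\Big|\le2^{O(L)}\eta+O\big(|\mathcal J|\kappa2^{-(A+3)L}\big),$$
where the constant in $2^{O(L)}$ does not depend on $\eta$.

By Lemma 9, the left side is $\Omega(\kappa2^{-(A+2)L})$. This is a contradiction when $\eta$ is small enough and $L$ is large. Hence some difference exceeds $\eta^2=2^{-O(L)}$. ∎

### D. Proof of Theorems 3 and 4

*Lower bounds.* Suppose a design meets the requirement of Definition 2 on a homogeneous channel $W$ of capacity $C$. For Theorem 3, put $R=C-\epsilon$ and $p=1$. For Theorem 4, put $p=Q(Q^{-1}(R/C)-\epsilon)$. In both cases $0\le pC-R\le\epsilon$ and $p\ge R/C$.

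Let $\rho_n(s)$ be the fraction of the extensions of $s$ that belong to $\mathcal A_n$. By (1) and (2), together with polarization in the first case and Theorem 1 for $W^s$ in the second,
$$\limsup_n\rho_n(s)\le pI(W^s).$$
The average of $pI(W^s)-\rho_n(s)$ over words of a fixed length tends to $pC-R$. Therefore
$$\limsup_n|\rho_n(s)-pI(W^s)|\le\ell^{|s|}\epsilon.$$
So if one design serves both $W$ and $\tilde W$, then
$$|I(W^s)-I(\tilde W^s)|\le2\ell^{|s|}\epsilon/p\quad\text{for every }s.$$
Let $L$ be the integer part of a small constant multiple of $\log(1/\epsilon)$. Then no design serves two of the channels in Theorem 5, part 2. This proves both lower bounds.

*Upper bounds.* Put $\delta=\epsilon^2$. By Theorem 11 in the Appendix, there is $m=O(\log(1/\epsilon))$ such that
$$\mathbb P\big(\delta<I(W_m)<1-\delta\big)\le\delta$$
for every symmetric $W$. Apply Theorem 5, part 1, with $L=O(\log(1/\epsilon))$ large enough that $\ell^m2^{-L/2}\le\delta$.

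In each class that contains a channel of capacity $C$, fix one such channel $\tilde W$. Let $\mathcal S$ be the set of words of length $m$ with $I(\tilde W^s)\ge1-\delta$. This set has density at least $C-2\delta$. Every $W$ in the class satisfies $I(W^s)\ge1-2\delta$ for $s\in\mathcal S$.

All these channels $W^s$ can be degraded to one fixed channel. Sampling from the posterior gives an additive-noise channel whose noise law $\rho$ satisfies $\rho(0)\ge1-\delta'$, where $\delta'=2\delta\ln q$. Its convolution inverse is $\rho^{-1}=\sum_{k\ge0}(\delta_0-\rho)^{*k}$, which lies within $4\delta'$ of $\delta_0$ in $\ell_1$.

Let $u$ be the uniform law and $\gamma=4q\delta'$. Then $(1-\gamma)\rho^{-1}+\gamma u$ is a probability law. Adding noise with this law produces the homogeneous channel $W_*$ with noise law $(1-\gamma)\delta_0+\gamma u$. Its capacity is $1-o(\epsilon)$.

For a real $t$, consider the rows
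$$\Big\{ss':\ s\in\mathcal S,\ |s'|=n-m,\ Z(W_*^{s'})\le2^{-\ell^{\,e_n(t)+1}}\Big\}.\tag{11}$$
By Theorem 1, their limiting density is at least $(C-o(\epsilon))Q(t)$. By (1), (2) and degradation, every subset of them has SC error probability at most $2^{-\ell^{\,e_n(t)}}$ on every channel in the class, for large $n$.

For Theorem 3, choose $t$ so negative that the density exceeds $C-\epsilon$. For Theorem 4, take $t=Q^{-1}(R/C)-\epsilon$. Then $CQ(t)=R+\Omega(\epsilon)$, so the density exceeds $R$. In either case discard the surplus rows. This gives one design per class, and so $2^{O(\log^{2q-1}(1/\epsilon))}$ designs in all. ∎

## IV. Selection Rule of Rows

The rule (11) has the form proposed in [4]: a channel-dependent prefix followed by a channel-independent suffix. The prefix set $\mathcal S$ is a table with $\ell^m$ entries, and our choice of $m$ makes this a power of $1/\epsilon$. Nevertheless, the table is determined by the rounded moments (3), which take only $O(\log^{2q-1}(1/\epsilon))$ bits.

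The lower bound applies to every selection rule, whether or not it has this form. For example, suppose a rule sees the channel only through $d$ parameters, each stored with $O(\log(1/\epsilon))$ bits. To reach rate $C-\epsilon$ under SC decoding on all symmetric channels of capacity $C$, it needs
$$d=\Omega\big(\log^{2q-2}(1/\epsilon)\big).$$
The moments (3) attain this order. We have not determined the leading constants in Theorems 3 and 4.

## Appendix

**Theorem 11.** *Let $X_n=\min\{I(W_n),H(W_n)\}$. There is $\alpha>0$ such that $\mathbb E[X_n^\alpha]\le2^{-\Omega(n)}$ as $n\to\infty$, uniformly over symmetric channels.*

*Remark:* Polarization at this speed was proved for prime fields by Błasiok, Guruswami, Nakkiran, Rudra and Sudan [13]. We follow their separation of the endpoints from the middle. The proof is included because we need every finite field and uniformity in the channel.

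*Proof.* Both $I(W_n)$ and $H(W_n)$ are nonnegative martingales with $\ell$ equally likely branches. Hence $X_{n+1}\le\ell X_n$.

Let $P$ be the posterior of $W$ and $u$ the uniform law. The capacity $I(W)$ is within constant factors of $\mathbb E\|P-u\|_1^2$, and
$$\|P*P'-u\|_1\le\|P-u\|_1\|P'-u\|_1.$$
Lemma 6 therefore gives $I(W^-)=O(I(W)^2)$. Together with (1), it also gives
$$H(W^{++})=O(Z(W)^4)=O(H(W)^2).$$
So $X_2=O(X_0^2)$ with probability at least $\ell^{-2}$.

Choose $\alpha>0$ with $(1-\ell^{-2})\ell^{2\alpha}<1$. Then there are $x_0>0$ and $\rho<1$ such that $\mathbb E[X_2^\alpha]\le\rho X_0^\alpha$ whenever $X_0\le x_0$.

Identify symmetric channels with translation-invariant laws of the posterior. These laws form a weakly compact set. On this set the functions $\mathbb E[I(W_n)H(W_n)]$ are continuous. They decrease pointwise to zero, because $G$ is polarizing. By Dini's theorem the convergence is uniform. Hence there is $m$ such that $\mathbb E[X_m^\alpha]\le\rho X_0^\alpha$ whenever $X_0>x_0$.

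Let $\psi(n)$ be the supremum of $\mathbb E[X_n^\alpha]/X_0^\alpha$ over symmetric channels with $X_0>0$. Then $\psi(n)\le\ell^{\alpha n}$, and for $n\ge\max(2,m)$,
$$\psi(n)\le\rho\max\{\psi(n-2),\psi(n-m)\}.$$
Thus $\psi$ decays exponentially. ∎
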